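\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\uu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Effective Resistance Determines the Privacy--Utility Trade-off\\ of Deep Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, node by node and up to lower-order factors, how accurately a deep Graph Convolutional Network (GCN) of bounded width can be evaluated under edge differential privacy. The governing quantity is an effective resistance $R_v$, which counts the returns of a random walk to $v$ within the depth of the network and divides by the degree. For every graph and every network with $T$ nonexpansive layers of width $k$, a polynomial-time mechanism releases all $n$ outputs with error $T^{o(1)}\sqrt k\log^2(n/\delta)\,R_v/\epsilon$ at each node $v$. Conversely, on every graph with at least $3T(\deg v+1)$ nodes, the local minimax error at $v$ is $\Omega(\min\{1,R_v/\epsilon\})$, even if only that output is released. Misclassification bounds follow in both directions. On graphs of minimum degree $d$, the largest depth compatible with privacy is about $\epsilon d^2$, whereas the standard guarantee for layerwise noise ends at depth $\epsilon d$.
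\end{abstract}

\section{Introduction}

Graph Convolutional Networks (GCNs) classify nodes by alternating neighborhood averages with nonlinear maps~\cite{kipf}. Since the graph is used at inference time, the predictions can expose its edges~\cite{he}. Edge differential privacy (DP)~\cite{dwork} prevents this, and the basic question is how much accuracy it must cost.

Zhang, Ma, Zhang and Wang~\cite{zhang} study this question for a trained GCN on an arbitrary graph. They treat one layer, analyze a subsampling mechanism, and obtain sufficient conditions in terms of the smallest margin in the graph. For several layers, the standard method adds independent noise to every aggregation~\cite{gap}, with a variance that grows linearly in the depth. Privacy amplification by iteration~\cite{pabi} stops this growth for strictly contractive diffusions~\cite{wei} and networks~\cite{caribou}, but the benefit disappears as the contraction factor tends to one. Recent private synthetic graphs~\cite{fan,elias} preserve cuts or spectra, and do not come with guarantees for individual outputs of a deep network.

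Fundamental limits have been studied for private recovery in block models~\cite{mohamed,klopp}. For deep GCNs on general graphs, we know of no matching upper and lower bounds. This paper makes three contributions.
\begin{enumerate}
\item \textbf{A mechanism that adapts to every node.} Its error at $v$ is $\sqrt k R_v/\epsilon$, up to a factor $T^{o(1)}\log^2(n/\delta)$. It needs no strict contraction, no degree condition and no random graph model. A node of small resistance gets an accurate output even if none of its neighbors can.
\item \textbf{A matching local lower bound.} For bounded width, no mechanism does substantially better at $v$, even one that answers for $v$ alone. Thus all $n$ outputs cost almost the same as one.
\item \textbf{The trade-off between depth, margin and privacy.} The misclassification probability at a node of margin $\gamma$ has exponent $\epsilon\gamma/R_v$, up to the same factors. The minimax error on graphs of minimum degree $d$ is $(1/d+T/d^2)/\epsilon$.
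\end{enumerate}

The privacy proof shifts hidden noise, as in~\cite{pabi}. Steering one trajectory toward another through a few noisy modes is an idea from asymptotic coupling for stochastic PDEs~\cite{hairer}. Our preliminary estimate of the resistances uses the privacy of Gaussian samples with graph-dependent covariance, which goes back to~\cite{blocki}; see also~\cite{elias}. The new ingredients are a multiscale harmonic noise and a weighted energy inequality that survives arbitrary nonexpansive activations.

\section{Preliminaries and problem setup}

\subsection{Graph Convolutional Networks}

Let $G$ be a simple graph on $V=[n]$, $n\ge2$, with combinatorial Laplacian $L$. Put $d_v=1+\deg v$ and $D=\mathrm{diag}(d_v)$. For a fixed $\mu\in[1/2,1]$, we use the degree-normalized first-order filter
\[
P=I-\mu D^{-1}L=D^{-1}A,\qquad A=D-\mu L .
\]
The matrix $A$ is symmetric and nonnegative, and $P$ is stochastic. The case $\mu=1$ is mean aggregation with self-loops.

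Write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\R^k$, and $\Pi$ for the projection onto $\mathbb B$. A \emph{network} of depth $T\ge2$ and width $k$ consists of features $X^0_v\in\mathbb B$ and $1$-Lipschitz maps $\phi_{t,v}:\R^k\to\mathbb B$. It computes
\begin{equation}\label{eq:gcn}
X^t_v=\phi_{t,v}\big((PX^{t-1})_v\big),\qquad t=1,\dots,T .
\end{equation}
The maps may combine weight matrices of spectral norm at most one, biases, skip connections from the input, ReLU or $\tanh$, and $\Pi$. The network is public and the graph is private.

\subsection{Differential privacy}

\begin{definition}[Edge DP]
Two distributions are \emph{$(\epsilon,\delta)$-close} if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is \emph{$(\epsilon,\delta)$-edge DP} if its output distributions on any two graphs that differ in one edge are $(\epsilon,\delta)$-close.
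\end{definition}
Throughout, $0<\epsilon\le1$, $0<\delta<1$ and $\ell=\log(8n^2/\delta)>3$.

\subsection{Node classification}

A public rule assigns a label to each vector of $\mathbb B$. The \emph{margin} $\gamma_v$ is the distance from $X^T_v$ to the vectors with a different label. As in~\cite{zhang}, the \emph{misclassification rate} of a private output $\widehat X$ is the fraction of nodes whose private and non-private labels differ.

\subsection{Effective resistance}\label{sec:res}

For $0<\lambda<1$ and $\beta=1-\lambda$, define the Green function
\begin{equation}\label{eq:green}
\Gamma_\lambda=(D-\beta A)^{-1}=(\lambda D+\beta\mu L)^{-1}=\sum_{r\ge0}\beta^rP^rD^{-1}.
\end{equation}
It is symmetric and positive definite. Its entries are nonnegative and nonincreasing in $\lambda$, and
\begin{equation}\label{eq:basic}
\lambda\sum_w\Gamma_\lambda(v,w)d_w=1,\qquad \Gamma_\lambda(w,v)\le\Gamma_\lambda(v,v).
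\end{equation}
The second relation follows by stopping the random walk when it first reaches $v$.

\begin{definition}[Resistance at depth $T$]
$\displaystyle R_v=R_v(G)=\Gamma_{1/T}(v,v)=\frac1{d_v}\sum_{r\ge0}(1-1/T)^rP^r(v,v)$.
\end{definition}

This is the effective resistance from $v$ to a ground that is joined to each node $w$ with conductance $d_w/T$, when each edge has conductance $(1-1/T)\mu$. It lies in $[1/d_v,T/d_v]$.

Let $G'$ be $G$ with one more edge, and let $F$ be the set of its two endpoints. On $F\times F$, the matrix $D$ increases by $I$ and $A$ increases by $\big(\begin{smallmatrix}1-\mu&\mu\\ \mu&1-\mu\end{smallmatrix}\big)$. Hence $D-\beta A$ increases by a matrix $E$ supported on $F\times F$ with $0\preceq E\preceq2I$. For $\lambda=1/T$ we have $1/R_v=\min\{x^\top(D-\beta A)x:x_v=1\}$, and the minimizer has entries in $[0,1]$. Therefore
\begin{equation}\label{eq:lip}
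1/R_v(G)\le 1/R_v(G')\le 1/R_v(G)+4 .
\end{equation}

We also use the bipartite double cover $\widehat V=V\cup\overline V$, where $\overline V=\{\bar v:v\in V\}$. Its two sides represent the input and the output of one aggregation. Set
\[
\hG_\lambda=\begin{pmatrix}D&-\beta A\\-\beta A&D\end{pmatrix}^{-1}.
\]
Entries within one side collect the even terms of \eqref{eq:green}, and entries across the sides collect the odd terms. Adding an edge increases $\hG_\lambda^{-1}$ by a matrix $0\preceq E\preceq 2I$ supported on $(F\cup\overline F)^2$.

Finally, let $\Gamma$ be either $\Gamma_\lambda$ or $\hG_\lambda$, and let $\emptyset\ne B\subseteq V$. Let $(W_r)$ be the corresponding random walk and $\tau_B\ge0$ its hitting time of $B$. The \emph{harmonic extension} matrix
$H(x,u)=\E_x[\beta^{\tau_B};W_{\tau_B}=u]$, $u\in B$, is nonnegative with row sums at most one. Let $\Gamma^0$ be the inverse of the $B^c\times B^c$ block of $\Gamma^{-1}$, padded with zeros. It is the Green function of the walk killed on $B$. With $S=(\Gamma_{BB})^{-1}$, the strong Markov property gives
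\begin{equation}\label{eq:harm}
H=\Gamma_{\cdot B}S,\qquad \Gamma=\Gamma^0+C,\qquad C:=H\Gamma_{B\cdot}=HS^{-1}H^\top .
\end{equation}
Both $\Gamma^0$ and $C$ are entrywise nonnegative, and $C(x,x)\le\max_{u\in B}\Gamma(u,u)$ for \emph{every} $x$.

\section{Harmonic Noise Mechanism}

One edge can move the outputs of a whole cluster together, and independent noise hides such a change inefficiently. We therefore inject correlated noise into the hidden layers, with longer-range correlations in earlier layers. There is a second difficulty. An activation can turn large noise at a poorly connected node into a bias at a well connected one. We therefore group the nodes by resistance and run the network once per group $B$. Each run uses noise that is harmonically extended from $B$, so its variance is small everywhere.

Fix an integer $J\ge2$ and define
\begin{gather*}
b=(T/2)^{1/J},\qquad \lambda_j=\tfrac12b^{-j},\qquad \beta_j=1-\lambda_j\qquad(0\le j\le J),\\
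\eta=\frac{1}{10^5J^2},\qquad \Omega=16\,T^{1/J}(3/\eta)^J,\qquad
\sigma=\frac{100\,\ell\sqrt\Omega}{\epsilon},\qquad R_*=\frac1{9\ell\sigma\sqrt{kbJ}} .
\end{gather*}
Note that $\lambda_J=1/T$. Abbreviate $\Gamma_j=\Gamma_{\lambda_j}$ and $\hG_j=\hG_{\lambda_j}$. For a level $R>0$, $0\le j<J$ and $s\ge0$, put
\[
\zeta_{j,s}=\lambda_{j+1}\beta_{j+1}^{-s/2},\qquad a_{j,s}=R\lambda_j^2/\zeta_{j,s}.
\]
Since $\lambda/(1-\sqrt{1-\lambda})\le2$, we have
\begin{equation}\label{eq:sums}
\sum_{s\ge0}\beta_{j+1}^s\zeta_{j,s}\le2,\qquad \sum_{s\ge0}a_{j,s}\le2b^2R,\qquad a_{j,s}\le b\lambda_jR .
\end{equation}
All sums over $j$ run from $0$ to $J-1$.

\begin{algorithm}[ht]
\caption{Harmonic noise mechanism}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} graph $G$, network, parameters $\epsilon,\delta,J$. Set $\widehat X\gets0$.
\State Draw $m_0=\lceil25\ell\rceil$ independent vectors $Y^i\sim N(0,\Gamma_{1/T})$, and set $\widehat R_v\gets m_0^{-1}\sum_i(Y^i_v)^2$.
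\State For each power of two $R\in[1/n,R_*]$, set $B_R\gets\{v:R/8<\widehat R_v\le R/4\}$.
\For{each such $R$ with $B=B_R\neq\emptyset$}
\State Let $C_j$ be the matrix $C$ of \eqref{eq:harm} for $\hG_j$ and $B$. Set $Z^0\gets X^0$.
\For{$t=1,\dots,T$}
\State For each $j$, draw $N^{t,j}\in\R^{\widehat V\times k}$ with independent $N(0,C_j)$ columns.
\State $Z^t_v\gets\phi_{t,v}\big((PZ^{t-1})_v+\sigma\sum_j\sqrt{a_{j,T-t}}\,N^{t,j}_{\bar v}\big)$ for all $v\in V$.
\EndFor
\State $\widehat X_v\gets\Pi(Z^T_v+\sigma R\,\xi_v)$ for $v\in B$, with independent $\xi_v\sim N(0,I_k)$.
\EndFor
\State \textbf{return} $\widehat X$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} makes at most $\log_2n$ forward passes and uses the maps $\phi_{t,v}$ only as black boxes. With real arithmetic and Gaussian sampling, the remaining work is polynomial in $n,k,T,J$ and $\ell$.

\section{Theoretical Results}

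Theorem~\ref{thm:upper} bounds the error of the mechanism and Theorem~\ref{thm:lower} gives the converse. Corollary~\ref{cor} then states the trade-off for graphs of given minimum degree. The constants $c_0,c_1>0$ are absolute.

\begin{theorem}[Error and Misclassification Rate on Every Graph]\label{thm:upper}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-edge DP. Let
\[
\rho_v=\Lambda\,\ell^2\,\frac{\sqrt k\,R_v}{\epsilon},\qquad \Lambda=(c_0J)^{J+1}T^{2/J}.
\]
For every graph, every network, every node $v$ and every $\gamma\ge0$,
\[
\E|\widehat X_v-X^T_v|^2\le\rho_v^2,\qquad
\Pr\big(|\widehat X_v-X^T_v|\ge\gamma\big)\le e^{2-\gamma/\rho_v}+\delta/n^2 .
\]
In particular, the expected misclassification rate is at most $\frac1n\sum_ve^{2-\gamma_v/\rho_v}+\delta/n^2$. Taking $J$ of order $\sqrt{\log T/\log\log T}$ gives $\Lambda=\exp(O(\sqrt{\log T\log\log T}))=T^{o(1)}$.
\end{theorem}

\begin{theorem}[Local Lower Bound]\label{thm:lower}
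Let $G$ be any graph and $v$ a node with $n\ge3Td_v$. Put $\bar R=\min\{R_v(G),1\}$, and let $\mathcal N$ consist of the graphs obtained from $G$ by adding at most $1/\bar R$ edges at $v$.
\begin{enumerate}
\item[(i)] If $\delta\le\epsilon/10$, there is a network of depth $T$ and width $k$ for which every $(\epsilon,\delta)$-edge DP estimator of the single vector $X^T_v$ satisfies
\[
\max_{G'\in\mathcal N}\E|\widehat X_v(G')-X_v^T(G')|^2\ge c_1\min\Big\{\frac{kR_v(G)^2}{\epsilon^2},\ \frac{R_v(G)}\epsilon,\ 1\Big\}.
\]
\item[(ii)] For each integer $1\le m\le1/\bar R$, there are a network of depth $T$ and width one, a threshold rule, and $G'\in\mathcal N$ with the following property. The margin of $v$ is at least $m\bar R/40$ on both $G$ and $G'$, and every $(\epsilon,\delta)$-edge DP classifier mislabels $v$ on one of them with probability at least $\frac12(e^{-\epsilon m}-\delta/\epsilon)$.
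\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:lip}, $\min\{R_v(G'),1\}\in[\bar R/5,\bar R]$ on $\mathcal N$. Also, the error of Algorithm~\ref{alg} never exceeds $2$. The two theorems therefore match up to $O(\Lambda\ell^2)$ when $k$ is bounded, and also when $k\le\epsilon/R_v$. Optimality is local in the graph and worst-case over networks. The hard network uses node-dependent maps, and a particular network may be easier.
\end{remark}

\begin{corollary}[Privacy--Utility Trade-off]\label{cor}
Let $k$ be bounded, $\delta\le\epsilon/10$, and $n\ge3Td$ a multiple of $d$. Consider the largest root-mean-square error over all networks, all graphs with $\min_wd_w\ge d$, and all nodes. Its minimum over $(\epsilon,\delta)$-edge DP mechanisms is, up to a factor $O(\Lambda\ell^2)$,
\[
\min\Big\{1,\ \frac1{\epsilon d}+\frac T{\epsilon d^2}\Big\}.
\]
\end{corollary}
\begin{proof}
Write $P=(1-\mu)I+\mu P_1$, where $P_1$ is stochastic with entries at most $1/d$. Then $P^r(v,v)\le2^{-r}+1/d$, so $R_v\le2/d+T/d^2$. On a disjoint union of $d$-cliques, $P^r(v,v)\ge1/d$, so $R_v\ge\max\{1/d,T/d^2\}$. Adding edges preserves the degree condition. Apply the two theorems.
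\end{proof}

\begin{remark}
On this class, one aggregation has sensitivity of order $1/d$. Layerwise composition then calls for noise $\sqrt T/(\epsilon d)$ per layer and guarantees error $T/(\epsilon d)$, ignoring logarithms. The optimal rate is smaller by a factor of order $\min\{T,d\}$. Better connected graphs gain more. If all eigenvalues of $P$ but one are at most $1-g$, with $0<g\le1$, then $R_v\le1/(gd_v)+T/\sum_wd_w$.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}

Write $\norm Y_{L^r}=(\E|Y|^r)^{1/r}$. For $r\ge2$, the uniform smoothness inequality of~\cite{bcl} states that
\[
\tfrac12\big(\norm{Y+\Delta}_{L^r}^2+\norm{Y-\Delta}_{L^r}^2\big)\le\norm Y_{L^r}^2+(r-1)\norm\Delta_{L^r}^2 .
\]
It holds for vectors as well as scalars, because Euclidean space embeds isometrically in $L^r$. A centered Gaussian vector satisfies $\norm\Delta_{L^r}^2\le r\E|\Delta|^2$. If it is independent of $Y$, symmetry gives
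\begin{equation}\label{eq:smooth}
\norm{Y+\Delta}_{L^r}^2\le\norm Y_{L^r}^2+r^2\,\E|\Delta|^2 .
\end{equation}

\subsection{Utility}

Call the estimates \emph{good} if $R_v/2\le\widehat R_v\le2R_v$ for all $v$. By the chi-square Chernoff bounds, this fails with probability at most $2ne^{-0.09m_0}\le e^{-\ell}$. Condition on good estimates. The power of two in $[4\widehat R_v,8\widehat R_v)$ then lies in $[2R_v,16R_v)$, and in particular exceeds $1/n$.

If $v$ belongs to no group, this power exceeds $R_*$. The error is then at most $1<16R_v/R_*=144\,\ell\sigma\sqrt{kbJ}\,R_v$.

Suppose instead that $v\in B_R$. Every $u\in B_R$ has $\hG_j(u,u)\le R_u\le R$, so $C_j(x,x)\le R$ for all $x$. Since $P$ is stochastic and the maps are nonexpansive, \eqref{eq:smooth} yields
\[
\max_w\norm{Z^t_w-X^t_w}_{L^r}^2\le\max_w\norm{Z^{t-1}_w-X^{t-1}_w}_{L^r}^2+r^2\sigma^2kR\sum_ja_{j,T-t}.
\]
Sum over $t$ using \eqref{eq:sums}, and add the final noise. This gives $\norm{\widehat X_v-X^T_v}_{L^r}^2\le r^2\sigma^2k(2Jb^2+1)R^2$, where $R<16R_v$.

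In both cases, $\norm{\widehat X_v-X^T_v}_{L^r}\le r\rho_v/e$ for all $r\ge2$, provided $c_0$ is large enough. Take $r=2$ for the second moment. For the tail, apply Markov's inequality with $r=\gamma/\rho_v$; the claim is trivial if this is below $2$. Bad estimates add at most $e^{-\ell}$ to the tail and $4e^{-\ell}\le n^{-2}\le R_v^2$ to the second moment. This proves the error bounds.

The rest of the section proves privacy. Fix a graph $G$, and let $G'$ have one more edge, with endpoint set $F$. Primes refer to $G'$.

\subsection{The effect of one edge on the Gaussian fields}

\begin{lemma}[Coupling of harmonic fields]\label{lem:field}
In the setting of \eqref{eq:harm}, suppose that $\Gamma'^{-1}=\Gamma^{-1}+E$, where $0\preceq E\preceq2I$ is supported on $F_0\times F_0$ and $|F_0|\le4$.
\begin{enumerate}
\item[(a)] $S'=S+H^\top\widetilde EH$ for some $0\preceq\widetilde E\preceq2I$ supported on $F_0\times F_0$.
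\item[(b)] If $\Gamma(u,u)\le R$ on $B$, there are matrices $K,K'$ with $KK^\top=C$ and $K'K'^\top=C'$ such that row $x$ of $K-K'$ has norm at most $6\sqrt R\,(\Gamma\one_{F_0})(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\widetilde E=E(I+\Gamma^0E)^{-1}=E^{1/2}(I+E^{1/2}\Gamma^0E^{1/2})^{-1}E^{1/2}$. Both $H$ and $H'$ equal the identity on the rows in $B$. Both $\Gamma^{-1}H$ and $(\Gamma^{-1}+E)H'$ vanish on the other rows. Hence $H'-H=-\Gamma^0EH'$, so that
\[
H'=(I+\Gamma^0E)^{-1}H=(I-\Gamma^0\widetilde E)H,\qquad S'=H^\top(\Gamma^{-1}+E)H'=S+H^\top\widetilde EH .
\]
This proves (a). For (b), put
\[
K=HS^{-1/2},\quad Q=K^\top\widetilde E^{1/2},\quad \widetilde K=K(I+QQ^\top)^{-1/2},\quad K'=(I-\Gamma^0\widetilde E)\widetilde K .
\]
By (a), $S'=S^{1/2}(I+QQ^\top)S^{1/2}$, so $K'K'^\top=H'S'^{-1}H'^\top=C'$. We have $(I+QQ^\top)^{-1/2}=I-Q\psi(Q^\top Q)Q^\top$, where $\psi(x)=(1-(1+x)^{-1/2})/x\in(0,1/2]$ and $\psi(0)=1/2$. Thus
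\[
K-K'=C\big[\widetilde E^{1/2}\psi(Q^\top Q)\widetilde E^{1/2}\big]K+\Gamma^0\big[\widetilde E\big]\widetilde K .
\]
The bracketed matrices are supported on $F_0\times F_0$ and have operator norms at most $1$ and $2$. The rows of $K$ and $\widetilde K$ have norm at most $\sqrt R$, so their restrictions to $F_0$ have Frobenius norm at most $2\sqrt R$. Finally, $0\le C\le\Gamma$ and $0\le\Gamma^0\le\Gamma$ entrywise.
\end{proof}

\begin{lemma}[The groups are private]\label{lem:groups}
The laws of $(B_R)_R$ under $G$ and $G'$ are $(\epsilon/2,4e^{-\ell})$-close. Under either graph, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:valid}
R_v(G)\le R\quad\text{for all levels $R$ and all }v\in B_R .
\end{equation}
\end{lemma}
\begin{proof}
Our parameters satisfy $R_*\le\epsilon/(64m_0)\le1/16$. With good estimates, each $v\in B_R$ has resistance at most $R/2$ in the input graph. Then \eqref{eq:lip} gives \eqref{eq:valid}.

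The groups depend only on the numbers $\min\{\widehat R_v,R_*\}$. Let $B=\{v:R_v(G)\le4R_*\}$. By \eqref{eq:lip}, nodes outside $B$ have resistance above $2R_*$ in both graphs. So, when the estimates are good, the groups are one fixed function of $(Y^i_B)_{i\le m_0}$ under both graphs. If $B$ is empty, we are done. Otherwise, the log-likelihood ratio of these samples is
\[
\frac12\sum_i(Y^i_B)^\top(S'-S)Y^i_B-\frac{m_0}2\log\det(S^{-1}S').
\]
By Lemma~\ref{lem:field}(a) with $F_0=F$, we have $\mathrm{tr}(S^{-1}(S'-S))=\mathrm{tr}(\widetilde EC)\le16R_*$. So the log-determinant lies in $[0,16R_*]$. Under either graph, each quadratic form is a nonnegative combination of independent $\chi_1^2$ variables with total weight at most $16R_*$. Its moment generating function at $1/(64R_*)$ is thus at most $\sqrt2$. The sum of the forms therefore exceeds $64m_0R_*$ with probability at most $(\sqrt2/e)^{m_0}\le e^{-\ell}$. Outside this event, the log-likelihood ratio has absolute value at most $32m_0R_*\le\epsilon/2$. Including bad estimates on both sides, the additive term is at most $(2+e^{1/2})e^{-\ell}\le4e^{-\ell}$.
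\end{proof}

\subsection{Weights}

In this subsection and the next, fix a level $R$ and a nonempty set $B\subseteq V$. All objects refer to $G$. Define
\[
q_j(w)=\E_w\beta_j^{\tau_B},\qquad \kappa_j=q_j-\beta_jPq_j,\qquad \nu_j=D\kappa_j,\qquad \pi_j(u,w)=\lambda_j\hG_j(u,\bar w)d_w,
\]
where $q_j$ refers to the walk on $V$. The function $\kappa_j$ vanishes off $B$ and lies in $[\lambda_j,1]$ on $B$. The measure $\nu_j$ is the equilibrium measure of $B$, meaning that $\Gamma_j\nu_j=q_j$. Extend $\kappa_j$ and $\nu_j$ by zero to $\overline V$. Then
\begin{equation}\label{eq:eq}
\hG_j\nu_j\le1\ \text{ on }\widehat V,\qquad \sum_w\pi_j(u,w)=\frac{\beta_j}{1+\beta_j}\in\Big[\frac13,\frac12\Big].
\end{equation}

The following weights measure how much a discrepancy matters when $s$ layers remain. Products of functions are pointwise.
\begin{equation}\label{eq:theta}
\theta_0=\one_B,\qquad \theta_{s+1}=P\theta_s-\eta\sum_j\kappa_j\,\big(P\theta_s-\pi_j\theta_s-\zeta_{j,s}\big)_+ .
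\end{equation}
Since $\eta J\le1$, we have $0\le\theta_s\le1$. Without the subtracted term, $\sum_{s\le T}\theta_s$ could be of order $T$. We first show that this term makes the sum small, and then that the noise can pay for it. Put $p=1-1/J$.

\begin{lemma}[Total weight]\label{lem:weight}
For every $w\in V$, $\ \sum_{s=0}^T\theta_s(w)^p\le\Omega$.
\end{lemma}
\begin{proof}
Let $\Theta_j=\sum_{s\ge0}\beta_j^s\theta_s$ and $M_j=\max\Theta_j\ge1$. Then $M_0\le2$. We claim that $M_{j+1}\le3M_j/\eta$. Fix $j<J$ and drop the index $j$ from $\beta,\lambda,q,\kappa,\pi,M$.

Off $B$ we have $\Theta_j=\beta P\Theta_j$, so $\Theta_j\le Mq$ everywhere. Put
\[
\omega_s=\beta_{j+1}^s-\beta^s,\qquad U=\sum_s\omega_s\theta_s=\Theta_{j+1}-\Theta_j,\qquad \Psi=U+Mq,\qquad \Psi^*=\max\Psi\ge M_{j+1}.
\]
Since $\omega_{s+1}\le\omega_s+\lambda\beta^s$, we have $\sum_s\omega_{s+1}\theta_s\le U+\lambda Mq\le\Psi^*$. Keeping only the $j$th term of \eqref{eq:theta} gives
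\[
\theta_{s+1}\le(1-\eta\kappa)P\theta_s+\eta\kappa(\pi\theta_s+\zeta_{j,s}).
\]
Multiply by $\omega_{s+1}$ and sum. By $\omega_0=0$, \eqref{eq:sums} and \eqref{eq:eq},
\[
U\le(1-\eta\kappa)P(U+\lambda Mq)+\eta\kappa(\Psi^*/2+2).
\]
Adding $Mq=\beta MPq+M\kappa$, we obtain
\[
\Psi\le(1-\eta\kappa)P\Psi+\eta\kappa\,\big(M+M/\eta+\Psi^*/2+2\big).
\]
In particular, $\Psi\le P\Psi$ off $B$. Also, $\Psi$ vanishes on components that miss $B$. By the maximum principle, $\Psi^*$ is attained on $B$, where $\kappa>0$. At such a point, the last display gives $\Psi^*\le2M+2M/\eta+4\le3M/\eta$. This proves the claim.

Since $\beta_J^s\ge1/4$ for $s\le T$, we get $\sum_{s\le T}\theta_s\le8(3/\eta)^J$. H\"older's inequality gives $\sum_{s\le T}\theta_s^p\le(T+1)^{1/J}(\sum_{s\le T}\theta_s)^p\le\Omega$.
\end{proof}

\subsection{An energy inequality for one layer}

For a Hilbert-space-valued function $g$ on $\widehat V$, let $\mathcal E(g)=\sum_{u,w\in V}A_{uw}|g(u)-g(\bar w)|^2$. The next proof uses the forward--backward martingale argument of~\cite{lz,npss}.

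\begin{lemma}[Oscillation bound]\label{lem:osc}
For each $j$, $\ \sum_{u,w}\nu_j(u)\pi_j(u,w)|g(u)-g(\bar w)|^2\le26\,\mathcal E(g)$.
\end{lemma}
\begin{proof}
Let $(W_r)$ be the walk on $\widehat V$, which moves according to $P$ and changes side at each step. Let $\mathbf E=\sum_{x\in\widehat V}d_x\E_x$, where $d_{\bar v}=d_v$. Under this finite measure, the walk is stationary and reversible, and $\mathbf E|g(W_1)-g(W_0)|^2=2\mathcal E(g)$. Put $\psi(x)=\E_xg(W_1)-g(x)$ and
\[
\Delta_i^+=g(W_{i+1})-g(W_i)-\psi(W_i),\qquad \Delta_i^-=g(W_i)-g(W_{i+1})-\psi(W_{i+1}).
\]
These are forward and backward martingale differences. Each of $\Delta_i^\pm$ and $\psi(W_i)$ has second moment at most $2\mathcal E(g)$, and
\[
2\big(g(W_m)-g(W_0)\big)=\sum_{i<m}\Delta_i^+-\sum_{i<m}\Delta_i^--\psi(W_m)+\psi(W_0).
\]
Take the maximum norm over $1\le m\le r$. The four terms have $L^2$ norms at most $2$, $3$, $1$ and $1$ times $\sqrt{2r\mathcal E(g)}$. For the first two, use Doob's inequality, writing the backward sum as a total minus a tail. Thus $Y_r=\max_{m\le r}|g(W_m)-g(W_0)|^2$ satisfies $\mathbf EY_r\le26\,r\,\mathcal E(g)$.

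The left side of the lemma is at most
\[
\lambda_j\mathbf E\sum_{r}\beta_j^r\kappa_j(W_r)Y_r=\lambda_j\mathbf E\sum_{i\ge1}(Y_i-Y_{i-1})\sum_{r\ge i}\beta_j^r\kappa_j(W_r).
\]
Given $W_0,\dots,W_i$, the inner sum has mean $\beta_j^i(\hG_j\nu_j)(W_i)\le\beta_j^i$. Summation by parts then bounds the display by $\lambda_j^2\sum_i\beta_j^i\mathbf EY_i\le26\,\mathcal E(g)$.
\end{proof}

For $\e\in\R^{V\times k}$ and functions $y\ge0$ and $h>0$ on $V$, write
\[
\norm\e_{y,h}^2=\sum_vd_vy_v|\e_v|^2/h_v .
\]
This seminorm is diagonal, so nonexpansive maps applied node by node cannot increase distances in it.

\begin{lemma}[One-layer control]\label{lem:step}
Let $s\ge0$. Suppose that $h\ge R$ on $V$ and $h\le9R$ on $B$. For every $\e$, there are $z_j\in\R^{\widehat V\times k}$, supported on $B$ and linear in $\e$, such that $c_j(w)=(\hG_jz_j)(\bar w)$ satisfy
\[
\Big\lVert P\e+\sum_jc_j\Big\rVert^2_{\theta_s^p,\,Ph}+\sum_j\frac{\langle z_j,\hG_jz_j\rangle}{a_{j,s}}\le\norm\e^2_{\theta_{s+1}^p,\,h}.
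\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_s$, $y=\theta^p$, $x=(P\theta)^p$, $f=\e/h$ and $\bar f=P\e/Ph$.

\emph{Step 1: aggregation dissipates energy.} The vector $\bar f_w$ is the mean of $f_u$ with weights $P_{wu}h_u$. The variance identity and the symmetry of $A$ give
\begin{equation}\label{eq:var}
\norm\e_{x,h}^2-\norm{P\e}_{y,Ph}^2=\sum_{u,w}A_{uw}y_wh_u|f_u-\bar f_w|^2+\sum_ud_u\big(x_u-(Py)_u\big)h_u|f_u|^2 .
\end{equation}
For $r\ge0$, weighted AM--GM gives $pr^{2/p}+2(1-p)r\ge(2-p)r^2$. Equivalently, $1-p+pr^{2/p}-r^2\ge(1-p)(r-1)^2$. Take $r=\sqrt{y_w/x_u}$ and average over $w$ with weights $P_{uw}$. The average of $r^{2/p}$ is one, so
\begin{equation}\label{eq:slack}
x_u-(Py)_u\ge\frac1J\sum_wP_{uw}(\sqrt{x_u}-\sqrt{y_w})^2 .
\end{equation}
If $x_u=0$, both sides vanish.

For a number $x>0$, let $\chi(x)\in L^2(0,\infty)$ be the function $t\mapsto\sqrt2e^{-t/x}$, and let $\chi(0)=0$. Then $\langle\chi(x),\chi(y)\rangle=2xy/(x+y)$, where $0/0=0$. In particular, $|\chi(x)|^2=x$ and $|\chi(x)-\chi(y)|^2\le2(\sqrt x-\sqrt y)^2$. Define
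\[
g(u)=\chi(x_u)\otimes f_u,\qquad g(\bar w)=\chi(y_w)\otimes\bar f_w .
\]
The triangle inequality and direct expansion give, respectively,
\begin{align}
|g(u)-g(\bar w)|^2&\le2y_w|f_u-\bar f_w|^2+4(\sqrt{x_u}-\sqrt{y_w})^2|f_u|^2,\label{eq:g1}\\
(x_u+y_w)|g(u)-g(\bar w)|^2&=|x_uf_u-y_w\bar f_w|^2+x_uy_w|f_u-\bar f_w|^2 .\label{eq:g2}
\end{align}
Combining \eqref{eq:var}--\eqref{eq:g1} with $h\ge R$, we get
\begin{equation}\label{eq:diss}
\norm{P\e}_{y,Ph}^2\le\norm\e_{x,h}^2-\frac R{4J}\mathcal E(g).
\end{equation}

\emph{Step 2: the cost of lowering the weights.} Let $B^j=\{u\in B:(P\theta)_u>(\pi_j\theta)_u+\zeta_{j,s}\}$. For $u\in B^j$, the bound $P\theta\le1$ and Jensen's inequality give
\begin{equation}\label{eq:active}
\zeta_{j,s}\le x_u,\qquad(\pi_jy)_u\le(\pi_j\theta)_u^p\le x_u .
\end{equation}
Define
\[
o_{j,u}=\sum_w\pi_j(u,w)y_w\bar f_w,\qquad
\mathcal V_{j,u}=\sum_w\pi_j(u,w)|g(u)-g(\bar w)|^2,\qquad
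\mathcal G_j=\sum_{u\in B^j}\nu_j(u)\frac{|o_{j,u}|^2}{x_u}.
\]
For $u\in B^j$, Cauchy--Schwarz with \eqref{eq:eq}, \eqref{eq:g2} and \eqref{eq:active} yields
\[
\Big|\frac{\beta_j}{1+\beta_j}x_uf_u-o_{j,u}\Big|^2\le\Big(\sum_w\pi_j(u,w)(x_u+y_w)\Big)\mathcal V_{j,u}\le\frac32x_u\mathcal V_{j,u}.
\]
Hence $x_u|f_u|^2\le18|o_{j,u}|^2/x_u+27\mathcal V_{j,u}$. By Lemma~\ref{lem:osc},
\[
\sum_{u\in B^j}\nu_j(u)x_u|f_u|^2\le18\,\mathcal G_j+702\,\mathcal E(g).
\]
Since $r^p\ge r$ on $[0,1]$, \eqref{eq:theta} implies $x-\theta_{s+1}^p\le\eta x\sum_j\kappa_j\one_{B^j}$. Using $h\le9R$ on $B$ and the value of $\eta$,
\begin{equation}\label{eq:kill}
\norm\e_{x,h}^2-\norm\e^2_{\theta_{s+1}^p,h}\le9R\eta\sum_j\big(18\,\mathcal G_j+702\,\mathcal E(g)\big)\le\frac R{2J}\sum_j\mathcal G_j+\frac R{4J}\mathcal E(g).
\end{equation}

\emph{Step 3: the control.} Put $\alpha_{j,u}=o_{j,u}/x_u$ on $B^j$ and $\alpha_{j,u}=0$ elsewhere, and let
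\[
z_j(u)=-\frac{R\lambda_j}{2J}\,\nu_j(u)\,\alpha_{j,u}.
\]
The cross term between $P\e$ and $c_j$ is $2\sum_wd_wy_w\langle\bar f_w,c_j(w)\rangle=-(R/J)\mathcal G_j$. Because $\hG_j\nu_j\le1$, Cauchy--Schwarz gives
\[
|c_j(w)|^2\le\Big(\frac{R\lambda_j}{2J}\Big)^2\sum_u\hG_j(\bar w,u)\nu_j(u)|\alpha_{j,u}|^2,\qquad
\langle z_j,\hG_jz_j\rangle\le\Big(\frac{R\lambda_j}{2J}\Big)^2\sum_u\nu_j(u)|\alpha_{j,u}|^2 .
\]
By \eqref{eq:active}, the first bound gives $\sum_wd_wy_w|c_j(w)|^2\le(R/2J)^2\mathcal G_j$. As $Ph\ge R$, it follows that $\norm{\sum_jc_j}_{y,Ph}^2\le\frac R{4J}\sum_j\mathcal G_j$. By \eqref{eq:active} and the definition of $a_{j,s}$, the second bound gives $\langle z_j,\hG_jz_j\rangle/a_{j,s}\le\frac R{4J}\mathcal G_j$. The left side of the lemma is therefore at most
\[
\norm{P\e}_{y,Ph}^2-\frac R{2J}\sum_j\mathcal G_j .
\]
Now apply \eqref{eq:diss} and \eqref{eq:kill}.
\end{proof}

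\subsection{Privacy}

Fix groups that satisfy \eqref{eq:valid}. We couple the runs on $G$ and $G'$ so that their outputs agree, by shifting the Gaussian variables used on $G$. We then show that the shift is small.

\emph{The coupling at one level.} Fix $R$ and $B=B_R\neq\emptyset$. Lemma~\ref{lem:field}(b), applied to $\hG_j$ with $F_0=F\cup\overline F$, gives matrices $K_j,K_j'$. Row $\bar w$ of $K_j-K_j'$ has norm at most $6\sqrt R(\Gamma_j\one_F)(w)$. For $0\le t\le T$, define
\[
h_t=R+\beta_J^{-t}\,\Gamma_J\one_F,\qquad \norm\e_t=\norm\e_{\theta_{T-t}^p,\,h_t}.
\]
We have $\Gamma_J=\beta_JP\Gamma_J+D^{-1}$ and $1\le\beta_J^{-t}\le4$. Together with \eqref{eq:basic} and \eqref{eq:valid}, this gives
\begin{equation}\label{eq:h}
h_t\ge Ph_{t-1}+D^{-1}\one_F,\qquad h_t\ge\max\{R,\Gamma_j\one_F\},\qquad h_t\le9R\ \text{ on }B .
\end{equation}

Let $\xi^{t,j}$ be independent standard Gaussian matrices. On $G'$, use the noise $K_j'\xi^{t,j}$. On $G$, use $K_j(\xi^{t,j}+\uu^{t,j}/\sigma)$, with shifts defined as follows. Let $\e^t=Z^t-Z'^t$ be the difference of the runs. At layer $t$, apply Lemma~\ref{lem:step} to $\e^{t-1}$ with $s=T-t$ and $h=h_{t-1}$, and set
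\[
\uu^{t,j}=K_j^\top z_j/\sqrt{a_{j,s}} .
\]
These shifts depend only on earlier layers. Since $z_j$ is supported on $B$, we have $C_jz_j=\hG_jz_j$. So the shift adds $c_j$ to the input of the activation, and $|\uu^{t,j}|^2=\langle z_j,\hG_jz_j\rangle/a_{j,s}$.

The inputs of the activation in the two runs differ by $\mathbf m^t+\Delta^t$, where
\[
\mathbf m^t=P\e^{t-1}+\sum_jc_j+(P-P')Z'^{t-1},\qquad
\Delta^t_w=\sigma\sum_j\sqrt{a_{j,s}}\,\big((K_j-K_j')\xi^{t,j}\big)_{\bar w}.
\]
Row $w$ of $(P-P')Z'^{t-1}$ vanishes unless $w\in F$. For $w\in F$, its norm is at most $2/d_w$, because row $w$ of $P'$ mixes row $w$ of $P$ with another probability vector of weight $1/(d_w+1)$. At these two nodes, use \eqref{eq:h} and the inequality $|y+z|^2/(h+1/d)\le|y|^2/h+d|z|^2$. Lemma~\ref{lem:step} then gives
\begin{equation}\label{eq:drift}
\norm{\mathbf m^t}_t^2+\sum_j|\uu^{t,j}|^2\le\norm{\e^{t-1}}_{t-1}^2+4\sum_{w\in F}\theta_{T-t}(w)^p .
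\end{equation}

The matrix $\Delta^t$ is centered Gaussian and independent of earlier layers. By \eqref{eq:sums} and \eqref{eq:h},
\[
\E\norm{\Delta^t}_t^2\le36\,\sigma^2kbR^2\sum_j\lambda_j\sum_wd_w\,\theta_{T-t}(w)^p\,(\Gamma_j\one_F)(w).
\]
Sum over $t$, and use Lemma~\ref{lem:weight}, \eqref{eq:basic} and $R\le R_*$:
\begin{equation}\label{eq:fluct}
\sum_t\E\norm{\Delta^t}_t^2\le72\,\sigma^2kbJR^2\Omega\le\Omega/\ell^2 .
\end{equation}

Let $\Phi_t=\norm{\e^t}_t^2+\sum_{i\le t}\sum_j|\uu^{i,j}|^2$, so that $\Phi_0=0$. The activations are nonexpansive, so $\norm{\e^t}_t\le\norm{\mathbf m^t+\Delta^t}_t$. Apply \eqref{eq:smooth} with $r=\ell$ to the vector formed by the weighted entries of $\mathbf m^t$ and all shifts up to layer $t$. With \eqref{eq:drift}, this gives
\[
\norm{\Phi_t}_{L^{\ell/2}}\le\norm{\Phi_{t-1}}_{L^{\ell/2}}+4\sum_{w\in F}\theta_{T-t}(w)^p+\ell^2\,\E\norm{\Delta^t}_t^2 .
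\]
By Lemma~\ref{lem:weight} and \eqref{eq:fluct}, $\norm{\Phi_T}_{L^{\ell/2}}\le9\Omega$.

For $v\in B$, shift the final variable $\xi_v$ on $G$ by $\uu_v/\sigma$, where $\uu_v=-\e^T_v/R$. The two outputs on $B$ are then equal. On $B$ we have $\theta_0=1$, $d_v\ge1/R_v\ge1/R$ and $h_T\le9R$. Hence $\sum_{v\in B}|\uu_v|^2\le9\norm{\e^T}_T^2$, and the squared norms of all the $\uu$'s at this level sum to at most $9\Phi_T$.

\emph{Change of measure.} Perform the coupling at each of the at most $\ell$ levels in turn. The total $\sum|\uu|^2$ has $L^{\ell/2}$ norm at most $81\ell\Omega$. By Markov's inequality, it exceeds $600\ell\Omega$ with probability at most $e^{-\ell}$. Set all shifts to zero from the first step at which this budget would be exceeded. The outputs still agree with probability at least $1-e^{-\ell}$.

List the Gaussian blocks in order as $\xi_i$, and their shifts $\uu/\sigma$ as $\Delta_i$. Each $\Delta_i$ is a function of earlier blocks, and surely
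\[
\sum_i|\Delta_i|^2\le\omega^2:=600\ell\Omega/\sigma^2=0.06\,\epsilon^2/\ell .
\]
Let $\mathbb P$ be the underlying probability measure, and define $\mathbb Q$ by
\[
\log\frac{d\mathbb P}{d\mathbb Q}=\sum_i\Big(\langle\Delta_i,\xi_i\rangle+\tfrac12|\Delta_i|^2\Big)=\sum_i\Big(\langle\Delta_i,\xi_i+\Delta_i\rangle-\tfrac12|\Delta_i|^2\Big).
\]
Under $\mathbb Q$, the blocks $\xi_i+\Delta_i$ are independent standard Gaussians, so the shifted run has the true law on $G$. Apply the exponential martingale bound to the first expression under $\mathbb P$ and to the second under $\mathbb Q$. Each of $\log(d\mathbb P/d\mathbb Q)$ under $\mathbb P$ and $\log(d\mathbb Q/d\mathbb P)$ under $\mathbb Q$ is at most
\[
\omega^2/2+\omega\sqrt{2\ell}\le\epsilon/2,
\]
except with probability $e^{-\ell}$. Thus $\mathbb P$ and $\mathbb Q$ are $(\epsilon/2,e^{-\ell})$-close. Under $\mathbb P$, the shifted output equals the true output on $G'$, except with probability $e^{-\ell}$. So, for fixed groups satisfying \eqref{eq:valid}, the output laws on $G$ and $G'$ are $(\epsilon/2,3e^{-\ell})$-close.

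\emph{Composition.} Fix an output event. Let $\varphi$ and $\varphi'$ be its probabilities on $G$ and $G'$, as functions of the groups. The previous paragraph and Lemma~\ref{lem:groups} give
\[
\E_G\,\varphi\le\E_G\min\{1,e^{\epsilon/2}\varphi'\}+4e^{-\ell}\le e^\epsilon\,\E_{G'}\varphi'+8e^{-\ell}.
\]
The same bound holds with the two graphs exchanged. Since $8e^{-\ell}\le\delta$, Theorem~\ref{thm:upper} follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $\beta=1-1/T$ and $\Gamma=\Gamma_{1/T}$, computed on $G$. By \eqref{eq:basic}, at most $2T/R_v\le2Td_v$ nodes $w$ satisfy $\Gamma(w,v)>R_v/2$. Since $n\ge(2T+2)d_v$, there are at least $d_v\ge1/\bar R$ nodes outside the closed neighborhood of $v$ with $\Gamma(w,v)\le R_v/2$.

Let $m$ and $k'\le k$ be positive integers with $mk'\le1/\bar R$. Choose disjoint sets $I_1,\dots,I_{k'}$ of $m$ such nodes each, and let $U$ be the complement of their union. For $z\in\{0,1\}^{k'}\subset\R^k$, let $G^z\in\mathcal N$ be obtained by joining $v$ to all of $I_i$ whenever $z_i=1$.

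\emph{The network.} For $w\in I_i$, let $X^0_w$ be the $i$th standard basis vector, and let $\phi_{t,w}$ be constantly equal to it. For $u\in U$, let $X^0_u=0$ and
\[
\phi_{t,u}(y)=\Pi\big(\beta\,(y-(PX^0)_u)\big).
\]
Here $P$ is the filter of the fixed graph $G$, so the network does not depend on $z$. The only row in $U$ on which $P^z$ and $P$ differ is $v$, and $(PX^0)_v=0$. On $G^z$ we therefore have
\[
X^t_u=\beta\sum_{u'\in U}P^z_{uu'}X^{t-1}_{u'}+\one_{\{u=v\}}\frac{\beta\mu m}{d^z_v}\,z\qquad(u\in U).
\]
The projection is inactive, because the right side is a subconvex combination of vectors in $\mathbb B$. Hence
\[
X^T_v(G^z)=\beta\mu m\,g_z\,z,\qquad g_z=\frac1{d_v^z}\sum_{r<T}\beta^r(P^z_{UU})^r(v,v).
\]

\emph{The size of the signal.} Let $M=D-\beta A$. The matrix $P^z_{UU}$ is self-adjoint for the weights $d^z_u$ and has spectrum in $[-1,1]$. On that interval, $\sum_{r<T}(\beta x)^r\ge(1-1/e)/(1-\beta x)$. Thus $g_z\ge(1-1/e)(M^z_{UU})^{-1}(v,v)$. By \eqref{eq:harm} with $B=V\setminus U$,
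\[
(M_{UU})^{-1}(v,v)\ge R_v-\max_{w\notin U}\Gamma(w,v)\ge R_v/2 .
\]
The matrix $M^z_{UU}$ differs from $M_{UU}$ only in its $(v,v)$ entry, which is larger by at most $mk'\le1/\bar R$. The Sherman--Morrison formula gives $(M^z_{UU})^{-1}(v,v)\ge(2/R_v+1/\bar R)^{-1}\ge\bar R/3$. Also, $\beta\mu\ge1/4$. So the $i$th coordinate of $X^T_v(G^z)$ is zero if $z_i=0$, and is at least $m\bar R/20$ if $z_i=1$.

\emph{Testing.} Flipping $z_i$ changes $m$ edges. By group privacy, the two output laws satisfy $\Pr(\mathcal O)\le e^{\epsilon m}(\Pr'(\mathcal O)+\delta/\epsilon)$ for every event $\mathcal O$. The two error probabilities of any private test for $z_i$ therefore sum to at least $e^{-\epsilon m}-\delta/\epsilon$. Taking $k'=1$ and the threshold $m\bar R/40$ proves (ii).

For (i), take $m=\lfloor\min\{1/\epsilon,1/\bar R\}\rfloor$ and $k'=\min\{k,\lfloor1/(m\bar R)\rfloor\}$. Then $e^{-\epsilon m}-\delta/\epsilon\ge1/4$. Draw $z$ uniformly, and test each $z_i$ by thresholding the $i$th coordinate of $\widehat X_v$ at $m\bar R/40$. Each test fails with probability at least $1/8$, and a failure implies an error of at least $m\bar R/40$ in that coordinate. So the mean squared error is at least $k'(m\bar R)^2/12800$. With $x=\min\{R_v/\epsilon,1\}$, we have $m\bar R\ge x/2$, and hence $k'(m\bar R)^2\ge\frac14\min\{kx^2,x\}$. This proves (i). \qed

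\section{Conclusion}

For nonexpansive GCNs of bounded width, the cost of edge privacy at a node is its effective resistance divided by $\epsilon$, up to a factor $T^{o(1)}\log^2(n/\delta)$. One efficient mechanism attains this at all nodes simultaneously. Beyond that factor, depth is costly only to the extent that the random walk returns to its starting point. The result is asymptotic, and our constants are far too large for direct use. We do not know whether $T^{o(1)}$ can be replaced by a power of $\log T$, or what the right dependence on the width is when $k>\epsilon/R_v$.

\end{document}
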